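# 1 Conditional Harmonic Mixing with Noisy Conditionals: No Sign Order on the Oriented Square and Cubic Lattices for Any Bounded Positive Noise Density

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) has a unique solution even when its conditional probability matrices are measured and mutually inconsistent. We ask whether this solution still reflects the true class far from the labels. For two classes and symmetric conditionals on the oriented lattice $\mathbb Z^D$, the posterior is a sum over directed paths with signed weights, and the question becomes that of the sign phase transition of Nguyen, Spivak and Shklovskii. We prove that there is no such transition for $D=2$ or $D=3$, for independent weights with any common density on $(-1,1)$ that is bounded above and locally bounded away from zero. Whatever the strength of the noise and the proportion of negative weights, the law of the path sum becomes symmetric in total variation as the distance grows. In the limit, no decision based on a node's posterior beats chance. For three or more classes and smooth isotropic noise, we also bound the surviving label information on an arbitrary graph in terms of effective conductance.

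## 1.1 Introduction

In CHM (Burges and Platt [2006]), each arc of a directed graph carries a conditional probability matrix, and an unlabeled node averages the predictions arriving along its incoming arcs. Burges and Platt prove that the resulting equations have a unique solution whenever every node can be reached from a label, whether or not the matrices come from a joint distribution. They conclude that measured matrices may be used, and they leave open which graphs make the method work well.

A solution can exist and still say nothing about the labels. We show that with measured matrices this is what happens, at long range, on the oriented square and cubic lattices.

### 1.1.1 Noisy Conditionals: Motivation

CHM directs its arcs so that information flows outward from the labels. On a chain, one wrong conditional reverses every later decision. A lattice offers exponentially many routes, and one hopes that averaging over them will correct the errors.

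The redundancy is real. On the oriented cubic lattice, let each node take the majority of its three incoming votes. If wrong conditionals are rare enough, the theorem of Toom [1980] keeps the error small at every distance. We will see that averaging cannot do this. The average is dominated by a few corridors, and each corridor behaves like a chain.

### 1.1.2 Related Work

Nguyen et al. [1985] proposed that a sum over directed paths keeps a preferred sign when the concentration of negative weights is below a critical value. Whether this happens in two and three dimensions has been disputed since Shapir and Wang [1987]. Kim and Huse [2011] argued that rare negative weights destroy sign order when the background of positive weights pins the paths. Baldwin et al. [2018] argued that there is no sign order for $D=2$, but reported numerical evidence of a transition for $D=3$, at a concentration near $0.14$. They noted that this order might instead be lost at unobservably large distances. These arguments are heuristic or numerical. Our theorem shows that, for the continuous laws considered here, order is lost at every concentration. Rigorous results for complex weights on trees are due to Derrida et al. [1993].

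For positive weights, pinning was proved by Comets and Vargas [2006] for $D=2$ and by Lacoin [2010] for $D=3$. Localization of the endpoint was studied by Vargas [2007] and Bates and Chatterjee [2020]. These works rely on a probability measure on paths. Signed weights provide none, and our cancellations may be too strong to treat as a perturbation.

We borrow three ideas. Section 1.4 counts rare peaks in the spirit of Junk [2022] and Junk and Lacoin [2024]. Section 1.5 uses a hierarchy of sparse bad cells, as in Gács [1986]. Section 1.6 compares forward and backward averages, as in Hopf [1939].

## 1.2 CHM with Noisy Conditionals

Let $V_t=\{x\in\mathbb Z^D:\sum_i x_i=t\}$ and $d=D-1$. An arc $e$ runs from its tail $e^-$ to its head $e^+=e^-+\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. The arcs leaving $V_t$ form the *layer* $E_t$. The nodes of $V_0$ are labeled, and we study a node $o\in V_n$. This is the graph that the Flood Fill method of Burges and Platt builds on a half space from its labeled boundary.

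The *weights* $\theta_e$ are independent, with density $\rho$ on $(-1,1)$, mean $\mu$ and variance $\sigma^2$. Throughout Sections 1.2 to 1.7 we assume that

$$\rho\le\Lambda<\infty,\qquad \inf_{|x|\le r}\rho(x)>0\quad\text{for every } r<1. \tag{1.1}$$

Each node has a true class $\mathrm{cl}(x)=\pm1$, and the measured conditional on $e$ is

$$\frac12\begin{pmatrix}1+c_e&1-c_e\\1-c_e&1+c_e\end{pmatrix},\qquad c_e=\mathrm{cl}(e^-)\,\mathrm{cl}(e^+)\,\theta_e .$$

Thus a conditional misleads exactly when its weight is negative.

### 1.2.1 The Posterior as a Sum over Paths

Let $M(x,y)$ be the sum, over directed paths from $x$ to $y$, of the product of their weights, with $M(x,x)=1$. Put

$$u(x)=\sum_{z\in V_0}M(z,x),\qquad v(x)=M(x,o),\qquad Z=Z_n=u(o).$$

The matrix above multiplies the difference of the two class probabilities by $c_e$. Hence, at the CHM solution, this difference at $o$ is $\mathrm{cl}(o)Z_n/D^n$.

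The sum $Z$ is linear in each layer. Writing $\partial_e=\partial/\partial\theta_e$, define for $e\in E_t$

$$a_e=\partial_eZ=u(e^-)v(e^+),\qquad A_t=\sum_{e\in E_t}|a_e|,\qquad w_e=|a_e|/A_t,$$

and let $a_{ef}=\partial_e\partial_fZ$. We call $w_e$ the *influence* of $e$. The influences in a layer do not depend on the weights of that layer, and finitely many are nonzero. Also $|Z|\le A_t$.

We write $X=O_P(Y)$ if $X/Y$ is tight. Constants $c,C>0$ may change from line to line, and other auxiliary symbols are local to their sections.

## 1.3 Loss of the Label

### 1.3.1 Two Simple Cases

If $D=1$, then $Z_n$ is a product of independent weights. Given their magnitudes, their signs are independent, so the bias of the product is the product of the biases. It tends to zero.

If $D\ge4$, weak noise is harmless, by the standard second moment computation (Bolthausen [1989]). For $\mu>0$ we have $\mathbb EZ_n^2/(\mathbb EZ_n)^2=\mathbb E(1+\sigma^2/\mu^2)^N$, where $N$ counts the arcs shared by two independent uniform paths ending at $o$. Their difference is a transient walk, so $N$ has a geometric tail, uniformly in $n$. By Chebyshev's inequality, $\sup_n\mathbb P(Z_n\le0)\to0$ as $\sigma/\mu\to0$.

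### 1.3.2 The General Theorem

**Theorem 1:** Let $D=2$ or $D=3$, and let $\rho$ satisfy (1.1). Then

$$d_{TV}(Z_n,-Z_n)\to0\qquad\text{as } n\to\infty. \tag{1.2}$$

In particular, the probability that CHM misclassifies $o$ tends to $1/2$.

Call the model *pinned* if there is an $\eta>0$ such that, for all large $h$,

$$\mathbb P\big(\exists\,y\in V_h:\ |M(0,y)|>e^{-\eta h}\,\mathbb E|M(0,y)|\big)\le e^{-\eta h}. \tag{1.3}$$

**Proof:**

1. The model is pinned (Proposition 1).
2. In a pinned model, a bounded number of arcs carry nearly all the influence in a typical layer (Proposition 2).
3. Influential arcs that are close to each other depend on distant layers in the same way (Proposition 3).
4. Hence $Z$ is nearly a sum of independent long products, and (1.2) follows (Proposition 4). ■

Three features of the result deserve mention:

1. No parameter is assumed small. The density may be arbitrarily close in law to the distribution on $\{-1,1\}$ with any given proportion of negative weights.
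2. By (1.2), the posterior has asymptotically the same law under both classes, so no threshold or recalibration helps.
3. Steps 2 to 4 hold in every dimension.

### 1.3.3 Small Ball Estimates

A *$k$-form* is a polynomial in the weights of $k$ layers that is linear in each of these layers. Write $\|Q\|=(\mathbb EQ^2)^{1/2}$.

**Lemma 1:**

(a) If $L=b+\sum l_e\theta_e$, then $\mathbb P(|L|<\epsilon\max|l_e|)\le2\Lambda\epsilon$. Hence $\mathbb E|L|\ge\max|l_e|/(8\Lambda)$.

(b) Let $Y_i\ge0$ be random and $y_i\ge0$ be constants. If $\mathbb P(Y_i<\epsilon y_i)\le p$ for all $i$, then $\mathbb P(\sum Y_i<\frac\epsilon2\sum y_i)\le2p$.

(c) Every $k$-form satisfies $\|\partial_eQ\|\le\|Q\|/\sigma$. For fixed $k$, $\mathbb P(|Q|<\epsilon\|Q\|)\to0$ as $\epsilon\to0$, uniformly in $Q$.

**Proof:** For (a), condition on all weights but the one with the largest coefficient. For (b), apply Markov's inequality to $\sum y_i1\{Y_i<\epsilon y_i\}$. The first claim of (c) follows from

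$$\partial_eQ=\sigma^{-2}\,\mathbb E[(\theta_e-\mu)Q\mid\text{the other weights}].$$

For the second claim, let $k=1$. The density of $Q=\sum l_e\theta_e$ is at most $\sqrt2\Lambda/\|l\|_2$ (Rudelson and Vershynin [2015], Theorem 1.2). This suffices if $\sigma\|l\|_2\ge\sqrt\epsilon\|Q\|$, and otherwise Chebyshev's inequality applies. For $k>1$, the average of $Q^2$ over one layer is a sum of squares of $(k-1)$-forms. Bound it below by induction and (b), and then use the case $k=1$. ■

Consequently, uniformly over finite families of $k$-forms with $k$ fixed,

$$\sum\|Q_i\|=O_P\Big(\sum|Q_i|\Big). \tag{1.4}$$

## 1.4 Pinning in Two and Three Dimensions

**Proposition 1:** If $D\le3$, the model is pinned.

To treat all directions together, take a probability vector $q\in\mathbb R^D$ and put $U(x)=q^xM(0,x)$ for $x\in\mathbb N^D$, where $q^x=\prod q_i^{x_i}$. This multiplies the weight of an arc $e$ in direction $i$ by $q_e:=q_i$. Define

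$$X_t=\max_{x\in V_t}|U(x)|,\qquad G_t(s)=\mathbb E\sum_{x\in V_t}|U(x)|^s .$$

We will often *restart* from a node $x\in V_t$. Let $e$ leave $x$ in a direction with $q_e\ge1/D$, and let $U'$ be the path sum started at $e^+$. For any node $y$ chosen using the layers after $t$, the value $U(y)$ is affine in $\theta_e$ with slope $q_eU(x)U'(y)$. By Lemma 1(a), with conditional probability at least $1/2$,

$$|U(y)|\ge c_0|U(x)U'(y)|,\qquad c_0=1/(4\Lambda D). \tag{1.5}$$

**Proof:**

**1.** *For $s\ge1/2$, the limit $\lambda(s)=\lim_t(st)^{-1}\log\mathbb EX_t^s$ exists, uniformly in $q$.*

Restarting gives $\mathbb EX_{t+r+1}^s\ge c\,\mathbb EX_t^s\,\mathbb EX_r^s$. Conversely, $G_t(s)$ is submultiplicative for $s\le1$, and $\mathbb E(\sum_{V_t}|U|)^s$ is submultiplicative for $s\ge1$, by Minkowski's inequality. Both are within polynomial factors of $\mathbb EX_t^s$. Fekete's lemma gives the limit with a uniform error $O(t^{-1}\log t)$.

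Thus $\lambda$ is continuous in $q$. It is nondecreasing in $s$, and it is continuous for $s>1/2$ because $s\lambda(s)$ is convex.

**2.** *Assume, for contradiction, that $\lambda(1/2)=\lambda(1)$ for some $q$.*

Multiply $q$ by a constant so that this common value is zero. The constant is at least $1$, since $X_t\le1$, so (1.5) remains valid. Put

$$s_*=\sup\{s:\lambda(s)=0\}\ge1,\qquad m=|\mu|\sum_iq_i .$$

Since $G_t(1)\ge m^t$, we have $m\le1$. Let $S_p$ be the $\ell^p$ norm of $U$ over all of $\mathbb N^D$.

**3.** *If $1/2\le s<s_*$, then $\mathbb P(S_\infty>a)\le Ca^{-s}$.*

Let $\pi=\mathbb P(\max_{t\le N}X_t>a)$. Restart $j$ times, each time stopping when the restarted sum first exceeds $a$ in modulus. With probability at least $(\pi/2)^j$, the level $(c_0a)^j$ is reached within $j(N+1)$ layers. Since $\lambda(s)=0$, we get $(\pi/2)^j(c_0a)^{sj}\le e^{o(j)}$. Thus $\pi\le2(c_0a)^{-s}$ for every $N$.

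**4.** *If $1/2\le s<s_*<p<\infty$, then $\mathbb ES_p^s<\infty$.*

4.1. Fix $r\in(s_*,p)$. There are $h$ and $b\ge2$ with $\mathbb P(c_0X_{h-1}\ge b)\ge2b^{-r}$. Otherwise the bound $X_h\le e^{Ch}$ would give $\mathbb EX_h^r=O(h)$, whereas $\lambda(r)>0$. So $j$ restarts from $x$ reach the level $b^j|U(x)|$ after $jh$ layers, with probability at least $b^{-rj}$. Given the past, this trial depends only on arcs within distance $O(jh)$ of $x$.

4.2. For successive adapted events $\mathcal A_i$, with conditional probabilities $y_i$ given the past,

$$\mathbb E\min\Big(1,\sum y_i\Big)\le2\,\mathbb P\Big(\bigcup\mathcal A_i\Big).$$

Indeed, the sum of the $y_i$ up to the first occurrence has mean $\mathbb P(\bigcup\mathcal A_i)$.

4.3. Let $N_j$ count the nodes with $|U(x)|>ab^{-j}$. Split $\mathbb N^D$ into $O(j^D)$ classes such that, within a class, different layers are at least $jh$ apart and trials from the same layer use disjoint arcs. If a class has $N$ counted nodes in $V_t$, then $X_{t+jh}>a$ with conditional probability at least $\frac12\min(1,Nb^{-rj})$. Applying 4.2 to each class and then Step 3 gives

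$$\mathbb P(N_j\ge b^{rj})\le Cj^Da^{-s}.$$

4.4. Choose $\epsilon>0$ with $r(1+\epsilon)<p$. Replace $(a,j)$ by $(ab^i,j+i)$, where $i=\lfloor\epsilon j\rfloor$. This leaves the counted nodes unchanged and makes the bounds summable in $j$. So, outside an event of probability $Ca^{-s}$, we have $S_\infty\le a$ and $N_j\le b^{r(1+\epsilon)j}$ for all $j\ge1$. These inequalities imply $S_p\le Ca$. Using this tail bound with a slightly larger $s$ proves the claim.

**5.** *Put $k=1$ if $m=1$, and $k=2$ if $m<1$. Then $s_*>k$.*

Suppose that $s_*$ is finite. For $s<s_*<p$ close enough together, Step 4 and Hölder's inequality give

$$\sum_{t\le N}G_t(s)\le(N+1)^{D(1-s/p)}\,\mathbb ES_p^s=o(N). \tag{1.6}$$

For $1/2\le s\le1$, submultiplicativity gives $G_t(s)\ge1$. This rules out $s_*=1$.

Now suppose that $m<1$ and $1<s<s_*\le2$. Write the transfer matrix of layer $i$ as $T_i$, with mean $\bar T$, and let $U_t$ be the row vector of values on $V_t$. Then

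$$U_{t+r+1}=U_t\bar T^{r+1}+\sum_{j=0}^{r}U_t\bar T^j(T_{t+j}-\bar T)T_{t+j+1}\cdots T_{t+r}. \tag{1.7}$$

The norm of $\bar T$ on $\ell^s$ is at most $m$. Independent centered variables satisfy $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$ for $1\le s\le2$ (von Bahr and Esseen [1965]). Apply this to the centered layer in each term. With $\gamma_t=G_t(s)^{1/s}$, we obtain

$$\gamma_{t+r+1}\le C\gamma_tH_r,\qquad H_r=\sum_{j=0}^rm^j\gamma_{r-j}.$$

Iterating in $t$, and using $\lambda(s)=0$, gives $CH_r\ge1$ for all $r$. Summing over $r\le N$ gives $\sum_{t\le N}\gamma_t\ge(1-m)N/C$. By Jensen's inequality this contradicts (1.6).

**6.** *The function $g(x)=|\mathbb E[U(x)^k]|$ is not square summable.*

If $k=1$, then $g$ is the Green function of the walk with step probabilities $|\mu|q_i$.

If $k=2$, the terms of (1.7) with $t=0$ are orthogonal. This gives the renewal equation $g=\bar g+\nu*g$, where

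$$\bar g=(\mathbb EU)^2,\qquad\nu(x)=\sigma^2\sum_iq_i^2\,\bar g(x-\mathbf e_i).$$

Both $\bar g$ and $\nu$ have exponential tails, because $m<1$. If the mass of $\nu$ differed from $1$, then $G_t(2)=\sum_{V_t}g$ would grow or decay exponentially. But $\lambda(2)=0$ by Step 5. So $\nu$ is a probability distribution, and $g$ dominates its Green function, since $\bar g(0)=1$.

In either case the walk has nonzero mean and finite variance. By Chebyshev's inequality, between times $4^i$ and $2\cdot4^i$ it spends expected time at least $4^i/2$ in a tube of length $O(4^i)$ and width $O(2^i)$. Since $D\le3$, this tube has $O(16^i)$ nodes. By Cauchy–Schwarz it contributes at least $c$ to $\sum g^2$. The tubes are disjoint for large $i$.

**7.** *The assumption of Step 2 is false.*

Let $\psi$ be the orthonormal polynomial of degree $k$ for $\rho$. The variables $\psi(\theta_e)U(e^-)^k$ are orthogonal. Also $U(y)^k$ is a polynomial in $\theta_e$ of degree at most $k$, and its coefficient of $\theta_e^k$ is $(q_eU(e^-)U'(y))^k$, with $U'$ started at $e^+$. Bessel's inequality therefore gives

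$$\mathbb EU(y)^{2k}\ge c\sum_eq_e^{2k}\,\mathbb EU(e^-)^{2k}\,g(y-e^+)^2.$$

Summing over $y\in V_N$,

$$G_N(2k)\ge c\sum_{t<N}G_t(2k)\sum_{x\in V_{N-t-1}}g(x)^2 .$$

By Step 6, a finite part of this convolution kernel has mass greater than $1$. So $G_N(2k)$ grows exponentially, and $s_*<2k$ by continuity. Now $k<s_*<2k$, and Step 4 gives

$$\|g\|_{\ell^2}\le\mathbb E\|U^k\|_{\ell^2}=\mathbb ES_{2k}^k<\infty,$$

contrary to Step 6. By compactness, $\lambda(1)-\lambda(1/2)\ge2\eta_0>0$ for all probability vectors $q$.

**8.** *Condition (1.3) holds.*

Let $\phi(x)=\log\mathbb E|M(0,x)|$. Lemma 1(a) gives $\phi(x+\mathbf e_i+x')\ge\phi(x)+\phi(x')-C$, and $|\phi|\le Ct$ on $V_t\cap\mathbb N^D$.

Fix $y\in V_h\cap\mathbb N^D$ and put $r=\lfloor h^{1/(2D)}\rfloor$. Choose $q$, with the same support as $y$, so that the distribution $\pi(x)\propto q^xe^{\phi(x)}$ on $V_r\cap\mathbb N^D$ has mean $ry/h$. This is possible because a finite exponential family attains every mean in the relative interior of the convex hull of its support.

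Take $\lfloor\pi(x)h/(r+1)\rfloor$ copies of each $x$. Their sum is at most $y$ coordinatewise. The remaining unit steps number $o(h)$, and there are enough of them to separate the copies. Hence $\phi(y)\ge(h/r)\sum\pi(x)\phi(x)-o(h)$. Adding $\log q^y$, and noting that $\pi$ has entropy $O(\log r)$, gives

$$\log\mathbb E|U(y)|\ge(h/r)\log G_r(1)-o(h)\ge h\lambda(1)-o(h),$$

uniformly in $y$. By Steps 1 and 7, $(\mathbb E|M(0,y)|^{1/2})^2\le e^{-\eta_0h}\,\mathbb E|M(0,y)|$ for large $h$. Markov's inequality and a union bound over $y$ give (1.3). ■

## 1.5 Localization of Influence

From now on $\tau$ is uniform on $\{0,\dots,n-1\}$ and independent of the weights. We ignore the event that $\tau$ is within $o(n)$ of either end. Let $\mathrm{tail}_R(t)$ be the total influence in layer $t$ outside its $R$ most influential arcs.

**Proposition 2:** In a pinned model, $\omega(R):=\limsup_n\mathbb E\,\mathrm{tail}_R(\tau)$ tends to zero as $R\to\infty$. Moreover $A_\tau=O_P(|Z|)$.

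The idea is that diffuse influence would be carried by rare environments, and these are too sparse to carry a conserved flux.

Fix a large $h$. Call $e\in E_t$ *rich* if the event in (1.3) occurs with $e^+$ in place of the origin. The *position* of a node is its first $d$ coordinates, and the position of an arc is that of its tail.

**Proof:**

**1.** *If $0<|t-t'|\le T$, then $\mathbb P(A_{t'}>bA_t)\le CT^d/b$.*

For $e\in E_t$ we have $a_e=\sum_{f\in E_{t'}}a_{ef}\theta_f$, with $O(T^d)$ nonzero terms. Also $A_{t'}\le\sum_{e,f}|a_{ef}|$. Apply Lemma 1(a) and (b).

**2.** *Let $(W_i,I_i)$ be independent pairs, with $W_i\ge0$, $I_i\in\{0,1\}$ and $\mathbb EI_i\le p$. Arrange the indices in groups of size at most $N$. Then the indices whose group has another member $j$ with $I_j=1$ carry an expected fraction at most $3Np$ of $\sum W_i$.*

The fraction is at most $\sum_jI_jR_j$, where $R_j$ is the share of $\sum_{i\ne j}W_i$ held by the other members of the group of $j$, with $0/0=0$. The variable $R_j$ is independent of $I_j$. Except for one index with the largest $W_j$, its denominator is at least half the total. Hence $\sum R_j\le2N+1$.

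**3.** *A hierarchy of marked cells.*

Put $T_k=h^{D2^k}$, $L_k=T_k^{d+5}$ and $N_k=T_kL_k^d$. Let $k^*$ be the first $k$ with $L_k>n$. Partition $\mathbb Z^d$ into nested grids of cubes of side $L_k$, with a common independent shift that is uniform modulo $L_{k^*}$. A *$k$-cell* consists of the arcs with position in one such cube and layer in one interval $[jT_k,(j+1)T_k)$.

Mark a $0$-cell if it contains a rich arc together with all the arcs that determine its richness. Mark a $(k+1)$-cell if at least four of its $N_k$ subcells are marked. Given the shift, marks of the same level are independent. For large $h$, a $0$-cell is marked with probability at most $N_0^{-2}$. Since $N_{k+1}=N_k^2$, induction gives the bound $N_k^{-2}$ at level $k$.

For a cube $B$, define the *flux* $F_t(B)=\sum a_e\theta_e$, summed over the arcs of $E_t$ with position in $B$. The sums of $a_e\theta_e$ over the arcs entering and leaving a node $x$ both equal $u(x)v(x)$. So $|F_{t+1}(B)-F_t(B)|$ is at most the sum of $|a_e|$ over the arcs of $E_t$ that cross the boundary of $B$. Let

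$$r_k(t)=A_t^{-1}\sum|F_t(B)|\le1,$$

summed over the level $k$ cubes whose cell at time $t$ is marked.

**4.** *We have $\limsup_n\mathbb E\,r_0(\tau)\le C/T_0$.*

Since $T_{k^*}=O(n^{1/3})$, we may restrict $\tau$ to complete intervals of level $k^*$. At most $2^d$ cubes of that level have nonzero flux at a given time, so $\mathbb E\,r_{k^*}(\tau)\to0$. It suffices to prove that $\mathbb E\,r_k(\tau)\le\mathbb E\,r_{k+1}(\tau)+C/T_k$.

Call distinct level $k$ cubes *siblings* if they lie in the same level $k+1$ cube. Call the larger cube *hit* at time $t$ if one of its subcubes is marked then. The triangle inequality gives

$$A_tr_k(t)\le\sum_{B'\text{ hit}}|F_t(B')|+\sum_{B\text{ with a marked sibling}}|F_t(B)|. \tag{1.8}$$

4.1. Consider the second sum. Arcs within distance $T_k$ of the boundary of their cube have expected total influence $O(T_k/L_k)$, by the random shift. Let $W_B$ be the sum of $|a_e|$ over the other arcs of $E_t$ in $B$. Given the shift and the layers outside the current level $k$ interval, $W_B$ and the mark of $B$ depend only on the cell of $B$. By Step 2, the second sum divided by $A_t$ has mean at most $CT_k/L_k+3L_k^dN_k^{-2}\le C/T_k$.

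4.2. In the first sum, marked cubes contribute at most $A_tr_{k+1}(t)$. An unmarked cube is hit during at most a fraction $3/T_k$ of its time interval. Let $t_*$ minimize $A_t$ on that interval. Let $Y$ be the sum of $|a_e|$ over the arcs in the interval that cross a level $k+1$ boundary. Replacing each $F_t(B')$ by $F_{t_*}(B')$ shows that the unmarked contribution, divided by $A_t$ and averaged over the interval, is at most

$$3/T_k+\min(1,2Y/A_{t_*}).$$

By Step 1, $\max A_t\le T_{k+1}^{d+3}A_{t_*}$ on the interval, except with probability $C/T_{k+1}$. The average of $Y$ over the shift is at most $\sum A_t/L_{k+1}$. So the last term has mean at most $C/T_{k+1}$.

**5.** *The rich arcs of $E_\tau$ have expected total influence at most $C/h+o(1)$.*

Arcs whose richness is not determined inside their $0$-cell contribute $O(h/T_0)+o(1)$.

Split $E_t$ into $Dh^d$ classes by direction and by position modulo $h$. Given all layers except $t+1,\dots,t+h$, the pairs $(|a_e|,1\{e\text{ rich}\})$ within a class are independent. By Step 2, the arcs that share a level $0$ cube with another rich arc of their class contribute at most $Ch^dL_0^de^{-\eta h}$.

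The remaining rich arcs lie in marked cells, with at most $Dh^d$ in each cube. Neither this set of arcs nor $A_t$ depends on layer $t$. Lemma 1(a), applied to each $F_t(B)$, bounds their expected influence by $Ch^d\,\mathbb E\,r_0(t)$. Now use Step 4 and $T_0=h^{d+1}$.

**6.** *The proposition follows.*

Condition on $\tau=t$ and on all layers except $t+1,\dots,t+h$. For $e\in E_t$, put

$$b_e=|u(e^-)|\sum_{y\in V_{t+h+1}}\mathbb E|M(e^+,y)|\,|v(y)|.$$

Then $|a_e|\le C_hb_e$ always, and $|a_e|\le e^{-\eta h}b_e$ unless $e$ is rich. Lemma 1(a), applied in layer $t+h$, gives $\mathbb E|a_e|\ge ch^{-d}b_e$.

Let $\Sigma=\sum b_e$, and let $\Sigma'$ be the part of this sum with $b_e\le\Sigma/R$. Fewer than $R$ arcs are omitted, so

$$\mathrm{tail}_R(t)\le\sum_{e\text{ rich}}w_e+\min(1,e^{-\eta h}\Sigma'/A_t).$$

The $|a_e|$ have range of dependence $O(h)$. If $\Sigma'\ge\Sigma/\sqrt R$, Chebyshev's inequality therefore gives $A_t\ge ch^{-d}\Sigma'$, except with probability $C_h/\sqrt R$. Otherwise $\Sigma'/A_t\le R^{-1/2}\Sigma/A_t$, and $\Sigma/A_t$ is tight by (1.4). Thus

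$$\limsup_{R\to\infty}\omega(R)\le C/h+Ch^de^{-\eta h},$$

and we let $h\to\infty$.

Finally, $\mathrm{tail}_R\le1/2$ implies $\max w_e\ge1/(2R)$. So Lemma 1(a) gives $A_\tau=O_P(|Z|)$. ■

## 1.6 Coalescence

Assume that the model is pinned. For a node $x$ with $v(x)\ne0$ and a later arc $f$, put

$$\kappa(x,f)=\frac{\partial_fv(x)}{v(x)}=\frac{M(x,f^-)v(f^+)}{v(x)}.$$

Let $\mathrm{dist}(e,e')$ be the least value of $\sum1/w_f$ over chains of arcs from $e$ to $e'$ in which consecutive arcs share a node.

Let $\Gamma_m$ be the largest value of $1/w_f$ over the arcs $f$ on directed paths of length at most $m$, from some $x\in V_\tau$ to some $y$, that satisfy $|u(x)v(y)|\ge D^{-m}A_\tau$. Set $\Gamma_m=0$ if there are no such paths.

**Lemma 2:** For fixed $m$, $\Gamma_m=O_P(1)$.

**Proof:** Fix the length of the paths. Condition on $\tau$ and on the layers that these paths do not use. Let $b=\sum|u(x)v(y)|$, summed over all pairs joined by a path of this length. Each layer used has $A_t\le D^mb$.

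If $f$ lies between $x$ and $y$, then $u(x)v(y)$ is a coefficient of the form $a_f$, so $\|a_f\|\ge\sigma^m|u(x)v(y)|$. Hence $b=O_P(A_\tau)$ by (1.4). With high probability, all pairs in the definition of $\Gamma_m$ therefore satisfy $|u(x)v(y)|\ge\epsilon b$, for a small fixed $\epsilon$. At most $1/\epsilon$ pairs do so, and they are fixed by the conditioning. Apply Lemma 1(c) to each arc between them. ■

To prove (1.2), it suffices to prove it along a further subsequence of any given subsequence. We may therefore pass to subsequences freely. For an integer $\beta$, let $\Phi_t$ be the indicator of $\max_{f\in E_t}|a_f|>\beta|Z|$. Choose $b_n\to\infty$ slowly, and then $\ell=\ell_n\to\infty$ more slowly, so that $\ell=o(n)$ and the following hold.

**(S1)** For all fixed $i,i'$, the distance $\Delta$ between the $i$th and $i'$th most influential arcs of $E_\tau$ satisfies $\Delta1\{\Delta\le b_n\}=O_P(1)$.

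**(S2)** For each $\beta$, $\ell^{-1}\sum_{j=1}^\ell(\Phi_{\tau+j}-\Phi_{\tau-j})\to0$ in probability.

**(S3)** With probability tending to one, $\ell^2\Gamma_{\ell^2}\le b_n$.

Each is a diagonal choice. For (S1), first make the distances converge in law on $[0,\infty]$. For (S2), first make $(\Phi_{\tau+j})_{j\in\mathbb Z}$ converge in law. The limit is stationary, so its forward and backward averages agree by Birkhoff's theorem. For (S3), use Lemma 2.

Let $J$ be uniform on $\{1,\dots,\ell\}$, independently of everything else.

**Proposition 3:** For every $\delta>0$,

$$\max|\kappa(e^+,f)-\kappa(e'^+,f)|\to0\quad\text{in probability},$$

where the maximum is over $f\in E_{\tau+J}$ and over $e,e'\in E_\tau$ with $w_e,w_{e'}\ge\delta$ and $\mathrm{dist}(e,e')\le b_n$.

**Proof:** Write $A=A_\tau$.

**1.** *For $t=\tau\pm J$ and $e\in E_\tau$, put $h_e=\max_{f\in E_t}|a_{ef}|$. The sum of $h_e/|Z|$ outside the $R$ most influential arcs tends to zero in probability, as $n\to\infty$ and then $R\to\infty$.*

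The sum of these $h_e$ is at most

$$\epsilon^{-1}A\,\mathrm{tail}_R(\tau)+\sum_eh_e1\{|a_e|<\epsilon h_e\}.$$

Given all layers but $t$, the last sum has mean at most $2\Lambda\epsilon\sum h_e$. Also $\sum h_e=O_P(A)$ by Lemma 1(a) and (b). Apply Proposition 2 and let $\epsilon\to0$.

**2.** *For distinct $e,e'\in E_\tau$ with a common tail and $w_e\ge\delta$, put $\xi_{ee'}(f)=(a_{e'}a_{ef}-a_ea_{e'f})/A^2$. The maximum of $|\xi_{ee'}(f)|$ over these pairs and $f\in E_{\tau+J}$ tends to zero in probability.*

2.1. Fix $\epsilon\in(0,1)$. For each of the at most $D/\delta$ pairs, consider the fraction of $j\le\ell$ for which $\max_{f\in E_{\tau+j}}|\xi_{ee'}(f)|>\epsilon$. Select a pair with the largest fraction, and call this fraction $\varphi$. If there is no pair, take $\varphi=0$ and $\zeta=0$ below. The selection does not depend on layer $\tau$. It suffices to show that $\mathbb E\varphi\to0$.

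2.2. We modify layer $\tau$. Take $\beta\ge2$ and $\lambda=\epsilon/(10\beta)$. Let $S$ consist of the selected pair and the $R$ most influential arcs. Put $\zeta_e=a_{e'}/(4A)$ and $\zeta_{e'}=-a_e/(4A)$, with $\zeta=0$ elsewhere. Replace $\theta$ by $\lambda\theta+\zeta$ on $S$.

The new weights on $S$ lie in $[-3/4,3/4]$. By (1.1), the law of the modified environment has a density with respect to the original law that is bounded independently of $n$. So (S2) also holds for the modified environment, whose quantities we mark with a tilde.

2.3. Since $a_{e'}v(e^+)=a_ev(e'^+)$, the vector $\zeta$ contributes nothing to $v$ at the common tail. It therefore contributes nothing to $Z$, or to $a_f$ for earlier arcs $f$. For later arcs it contributes $A\xi_{ee'}(f)/4$. By linearity in layer $\tau$,

$$|\tilde Z-\lambda Z|\le\sum_{g\notin S}|a_g|,\qquad\Big|\tilde a_f-\lambda a_f-\tfrac14A\,\xi_{ee'}(f)1\{f\text{ later}\}\Big|\le\sum_{g\notin S}h_g .$$

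2.4. Call $j$ *good* if, for both $t=\tau+j$ and $t=\tau-j$, these error bounds are at most $\lambda|Z|/2$ and $\max_{f\in E_t}|a_f|\le\beta|Z|/4$. By Step 1, Proposition 2 and Lemma 1(a), we can choose $R$ so that $\limsup_n\mathbb P(J\text{ is not good})\le17\Lambda/\beta$.

For good $j$ we have $\lambda|Z|/2\le|\tilde Z|\le2\lambda A$. In layer $\tau-j$,

$$\max|\tilde a_f|\le\lambda\beta|Z|/2\le\beta|\tilde Z|,$$

so $\tilde\Phi_{\tau-j}=0$. If $j$ is also counted by $\varphi$, then in layer $\tau+j$,

$$\max|\tilde a_f|>\epsilon A/4-\lambda\beta A/2=2\lambda\beta A\ge\beta|\tilde Z|,$$

so $\tilde\Phi_{\tau+j}=1$. Taking expectations in (S2) gives $\limsup\mathbb E\varphi\le34\Lambda/\beta$. Let $\beta\to\infty$.

**3.** *The maximum of $|\kappa(e^+,f)-\kappa(e^-,f)|$, over $f\in E_{\tau+J}$ and $e\in E_\tau$ with $w_e\ge\delta$, tends to zero in probability.*

With $z=e^-$, and summing over the other arcs $e'$ leaving $z$,

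$$\kappa(e^+,f)-\kappa(z,f)=\frac{A^2}{a_e\,u(z)v(z)}\sum_{e'}\theta_{e'}\xi_{ee'}(f).$$

The product $u(z)v(z)$ is affine in $\theta_e$ with slope $a_e$. By Lemma 1(a), the prefactor is $O_P(1)$ for each of the at most $1/\delta$ arcs. Apply Step 2.

**4.** *The proposition follows.*

For fixed $i$, the law of $(\tau+i,J-i)$ is within $o(1)$ of that of $(\tau,J)$ in total variation. So Step 3 also holds for $e\in E_{\tau+i}$. By (S1), we may assume that $\mathrm{dist}(e,e')\le r$ for a large fixed $r$. Then $e^+$ and $e'^+$ are joined by at most $r$ arcs, each of influence at least $1/r$. Apply Step 3 along this chain. ■

## 1.7 Symmetry of the Posterior

**Proposition 4:** In a pinned model, in any dimension, (1.2) holds.

**Proof:**

**1.** *Let $\mathcal G_B$ be the set of odd functions $g$ with $|g|\le1$ for which $x\mapsto g(e^x)$ is $B$-Lipschitz. It suffices to prove that $\sup_{g\in\mathcal G_B}|\mathbb Eg(Z)|\to0$ for each $B$.*

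The distance in (1.2) is the supremum of $|\mathbb Eg(Z)|$ over odd measurable $g$ with $|g|\le1$. Condition on all layers but $\tau$. When $\max w_e\ge\delta$, the density of $Z/A_\tau$ is supported in $[-1,1]$, and it is a convolution with a copy of $\rho$ rescaled by a factor of modulus in $[\delta,1]$. Such densities form a precompact set in $L^1$, on which dilations act uniformly continuously.

By Proposition 2, $d_{TV}(Z,e^sZ)$ is therefore small for small $|s|$, uniformly in large $n$. Averaging $g(e^sz)$ over $|s|\le1/B$ gives a member of $\mathcal G_B$.

**2.** *A form in $K$ layers.*

Fix $K$. Let $t_1=\tau$, and let the gaps $t_{j+1}-t_j$ be independent copies of $J$. Each $t_j$ has asymptotically the law of $\tau$, so Propositions 2 and 3 apply at these layers.

Let $\mathcal F$ be generated by $t_1,\dots,t_K$ and all other layers, and take $\|\cdot\|$ conditionally on $\mathcal F$. Then $Z$ is a $K$-form. The coefficient of the tuple $\alpha=(\alpha_1,\dots,\alpha_K)$, with $\alpha_j\in E_{t_j}$, is the $\mathcal F$-measurable quantity

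$$c(\alpha)=u(\alpha_1^-)\prod_{j<K}M(\alpha_j^+,\alpha_{j+1}^-)\;v(\alpha_K^+)=a_{\alpha_1}\prod_{j<K}\kappa(\alpha_j^+,\alpha_{j+1}). \tag{1.9}$$

Index each chosen layer by $\mathbb N$, in decreasing order of $\|a_e\|$. The reindexed weights remain independent, with density $\rho$, given $\mathcal F$. Arcs with $\|a_e\|=0$ occur only in zero coefficients and can be ignored.

**3.** *In each chosen layer, the sequence $(\|a_e\|/\|Z\|)_e$ is tight in $\ell^1$.*

Let $\bar A=\sum\|a_e\|$. By (1.4) and Proposition 2, $\bar A=O_P(A_{t_j})=O_P(\|Z\|)$. Let $H$ be the set of arcs with index above $R$. Then $\sum_H\|a_e\|^2\le\bar A^2/R$, so $\max_H|a_e|=O_P(\bar A/\sqrt R)$. With $R'=\lfloor R^{1/4}\rfloor$,

$$\sum_H|a_e|\le A_{t_j}\mathrm{tail}_{R'}(t_j)+O_P(\bar AR^{-1/4}).$$

This is small relative to $\|Z\|$ for large $R$. By (1.4), so is $\sum_H\|a_e\|$.

**4.** *Passage to the limit.*

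Normalize so that $\|Z\|=1$. The class $\mathcal G_B$ is invariant under rescaling, so it suffices to bound $\mathbb E\sup_g|\mathbb E[g(Z)\mid\mathcal F]|$ for the normalized form.

The coefficients are bounded by $\sigma^{-K}$. By Step 3 and Skorokhod's theorem, along a subsequence we may assume that, almost surely, the coefficients converge pointwise and the sequences $(\|a_e\|)$ converge in $\ell^1$. Evaluate all the forms on one independent array of weights.

For a prefix $\alpha$, let $Z_\alpha$ be the derivative of $Z$ with respect to its arcs. Summing over the next chosen layer,

$$Z_\alpha=\sum_f\theta_fZ_{\alpha f},\qquad\|Z_{\alpha f}\|\le\sigma^{-K}\|a_f\|.$$

Dominated convergence, starting from the longest prefixes, shows that the forms converge in $L^2$ to the iterated sum with the limiting coefficients. Each $a_e$ converges in $L^2$ because $\partial_e$ is bounded, and hence $(a_e)$ converges in $\ell^1$ in probability.

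We keep the notation $Z,c,a_e$ for the limit, and write $A_j$ for $A_{t_j}$. Lemma 1(c) gives $Z\ne0$ almost surely, so the quantity to be bounded converges. Each layer of the limit satisfies

$$\mathbb E\,\mathrm{tail}_R\le\omega(R), \tag{1.10}$$

where $\omega$ *does not depend on $K$*.

**5.** *The limit is $Z=\sum_iZ_i$ with $Z_i=\prod_{j=1}^KL_{ij}$, where $L_{ij}$ is a linear form in layer $j$ with summable coefficients, and different $L_{ij}$ use disjoint sets of weights.*

5.1. Return for a moment to finite $n$. Fix index tuples $\alpha,\beta$ that share a coordinate, and work on the event $|c(\alpha)|,|c(\beta)|>\delta\|Z\|$.

There is a directed path through $\alpha$ with at most $K\ell$ arcs, and $|u(\alpha_1^-)v(\alpha_K^+)|\ge D^{-K\ell}|c(\alpha)|$. Outside an event of vanishing probability, the latter exceeds $D^{-\ell^2}A_\tau$. The same holds for $\beta$, and the two paths meet. So (S3) gives $\mathrm{dist}(\alpha_j,\beta_j)\le b_n$ for every $j$. Also $1/w_{\alpha_j}$ and $1/w_{\beta_j}$ are $O_P(1)$, by Lemma 1(c). For $j<K$, Proposition 3 now gives

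$$\kappa(\alpha_j^+,f)-\kappa(\beta_j^+,f)\to0$$

in probability, uniformly over $f$ in the next chosen layer.

For fixed indices, each $\kappa$ in (1.9) is $O_P(1)$ by Lemma 1(a), and $a_{\alpha_1}=O_P(\|Z\|)$. Hence in the limit, whenever $c(\alpha)c(\beta)\ne0$,

$$c(\alpha_{\le j}\gamma)\,c(\beta_{\le j}\gamma')=c(\alpha_{\le j}\gamma')\,c(\beta_{\le j}\gamma)$$

for all suffixes $\gamma,\gamma'$. That is, the nonzero rows $c(\alpha_{\le j}\,\cdot)$ and $c(\beta_{\le j}\,\cdot)$ are proportional.

5.2. Join two tuples in the support of $c$ if they share a coordinate. Different connected components use disjoint arcs. Proportionality is transitive, so on each component the matrix of prefixes of length $j$ against suffixes has rank one, for every $j<K$. A tensor with this property is a product of vectors. Each vector is proportional to a fiber of $c$, which is summable because $|c(\alpha)|\le\sigma^{-K}\|a_{\alpha_j}\|$. Substituting in the iterated sum proves the claim.

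Note that for every $j$,

$$|Z_i|\le\sum_{e\text{ used by }L_{ij}}|a_e|. \tag{1.11}$$

**6.** *A bounded number of the $Z_i$ suffice.*

Fix $\epsilon\in(0,1/2)$. All constants chosen from here on are independent of $K$. By (1.10) and Lemma 1(a), there is an $x>0$ with $\mathbb P(|Z|<xA_j)\le\epsilon$ for each $j$. Put

$$Y=\sum|Z_i|,\qquad I=\{i:|Z_i|\ge\gamma Y\},\qquad Z_I=\sum_{i\in I}Z_i .$$

Then $|I|\le1/\gamma$. By (1.11), $|Z-Z_I|\le(R\gamma+\mathrm{tail}_R)A_1$. Choose $R$, and then $\gamma$, so that $|Z-Z_I|\le\epsilon|Z|$ with probability at least $1-2\epsilon$.

Condition on the coefficients and on all the magnitudes $|L_{ij}|$. This determines $I$, and the signs of the $L_{ij}$ are independent. Let $b_{ij}$ be their conditional means.

**7.** *There is a $c_1>0$ such that, for each $j$, with probability at least $1-4\epsilon$ we have $|b_{ij}|\le1-c_1$ for all $i\in I$.*

Choose $R_1$, then $\chi>0$, then $R_2$, so that each of the following fails in layer $j$ with probability at most $\epsilon$. Here $\delta=\gamma x/(2R_1)$.

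- $|Z|\ge xA_j$.
- $\mathrm{tail}_{R_1}\le\gamma x/2$.
- Every arc with $w_e\ge\delta$ has $|\theta_e|\le1-3\chi$.
- $\mathrm{tail}_{R_2}\le\chi\delta$.

Suppose that all four hold, and let $i\in I$. By (1.11), the arcs of $L_{ij}$ have total influence at least $\gamma x$, so one of them has influence at least $\delta$.

Rescale $L_{ij}$ so that its largest coefficient has modulus $1$. Write it as $L'+L''$, where $L'$ consists of its $R_2$ largest terms. Let $s\in[1,R_2]$ be the sum of the moduli of the coefficients of $L'$. The fourth condition gives $|L''|\le\chi$ for all values of the weights. The third then gives $|L_{ij}|\le s-2\chi$ for the observed values.

On $|z|\le s-\chi$, the density of $L'$ is at least some $c_2>0$ that depends only on $\rho,\chi,R_2$. To see this, attain the value $z$ with all weights equal to $\pm z/s$. Let all but the leading weight move by at most $\chi/(2R_2^2)$, and solve for the leading one. All weights then stay at least $\chi/(2R_2)$ away from $\pm1$, so (1.1) applies.

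The density $f$ of $L_{ij}$ therefore lies between $c_2$ and $\Lambda$ at both $z=|L_{ij}|$ and $-z$. Since

$$b_{ij}=\frac{f(z)-f(-z)}{f(z)+f(-z)},$$

we may take $c_1=c_2/\Lambda$.

**8.** *Conclusion.*

By Markov's inequality, with probability at least $1-8\epsilon$ the conclusion of Step 7 holds in at least half the layers. The signs of the $Z_i$, $i\in I$, are then conditionally independent with biases at most $(1-c_1)^{K/2}$. If they were fair, an odd function of $Z_I$ would have conditional mean zero. Together with Step 6, this gives

$$\mathbb E\sup_{g\in\mathcal G_B}\big|\mathbb E[g(Z)\mid\text{coefficients}]\big|\le2B\epsilon+12\epsilon+\gamma^{-1}(1-c_1)^{K/2}.$$

The right side is arbitrarily small if we choose first $\epsilon$ and then $K$. So the supremum in Step 1 cannot stay above a positive constant along any subsequence. ■

This completes the proof of Theorem 1.

## 1.8 More Classes and Arbitrary Graphs

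With three or more classes, the CHM equations have a continuous symmetry that exchanges labels. For isotropic noise this gives a short quantitative bound that allows loops. The argument is of Mermin–Wagner type (Mermin and Wagner [1966]); compare the treatment of continuous groups by Abbe et al. [2018].

Take any finite directed graph in which every node can be reached from a labeled node. Suppose that all nodes belong to the same one of $N\ge3$ classes. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the subspace $H$ of vectors with zero sum. The measured conditionals are

$$P_e=(I-\Pi)+\lambda\Pi+\Xi_e\Pi,\qquad0<\lambda<1.$$

Here the $\Xi_e$ are independent linear maps of $H$, with a density $f$ that depends only on the Frobenius norm. Assume that $\sqrt f$ is continuously differentiable, with support small enough that every $P_e$ is nonnegative.

For an unlabeled node $o$, define the effective conductance

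$$\mathcal C=\min\sum_e\big(\phi(e^+)-\phi(e^-)\big)^2,$$

where the minimum is over functions $\phi$ equal to $1$ on the labeled nodes and $0$ at $o$.

**Theorem 2:** Under these assumptions, the laws of the CHM posterior at $o$ under any two classes differ in total variation by at most $C\sqrt{\mathcal C}$, where $C$ depends only on $f$.

**Proof:**

**1.** A $3$-cycle taking the first class to the second acts as a rotation in a plane of $H$. Write it as $R(1)$, where $R(t)$ is the corresponding rotation group. Put $R_x=R(\phi(x))$ for the minimizing $\phi$.

**2.** Replace $P_e$ by $R_{e^+}P_eR_{e^-}^{-1}$, and multiply the posterior at each node $x$ by $R_x$. This conjugates the linear CHM system. The labels change to the second class, and the posterior at $o$ is unchanged.

**3.** The noise law is invariant under these rotations. So the law of $P_e$ is merely translated, by $\lambda\big(R(\phi(e^+)-\phi(e^-))-I\big)\Pi$. A translation by $h$ changes $\sqrt f$ in $L^2$ by at most $\|h\|\,\|\nabla\sqrt f\|_2$. Squared Hellinger distance is subadditive over independent arcs, so it totals at most $C\mathcal C$. Total variation is at most a constant times Hellinger distance. ■

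For example, suppose that the nodes lie in $\mathbb Z^2$, the arcs are distinct and of bounded length, and all labels are at distance at least $n$ from $o$. A logarithmic choice of $\phi$ gives the bound $O(1/\sqrt{\log n})$, however the arcs are chosen.

## 1.9 Conclusions

On the oriented square and cubic lattices, two-class CHM with symmetric conditionals loses the label for every noise density satisfying (1.1). Four is therefore the lowest dimension in which such path sums can keep a preferred sign. On the cubic lattice with rare errors, the loss is caused by averaging itself, since majority voting on the same arcs succeeds.

Theorem 1 has limits. It gives no rate, and for weak noise the relevant distances may be very large. It does not cover weights with atoms, such as the exact two-point site weights simulated by Baldwin et al. [2018]. We have also not determined the full phase diagram for $D\ge4$, or treated two classes on graphs with directed loops.

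## References

E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

C.L. Baldwin, C.R. Laumann, and B. Spivak. Sign phase transition in the problem of interfering directed paths. *Physical Review B*, 97, 2018. arXiv:1709.03516.

E. Bates and S. Chatterjee. The endpoint distribution of directed polymers. *Annals of Probability*, 48, 2020.

E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics*, 123, 1989.

C.J.C. Burges and J.C. Platt. Semi-supervised learning with conditional harmonic mixing. In O. Chapelle, B. Schölkopf, and A. Zien, editors, *Semi-Supervised Learning*. MIT Press, 2006.

F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA*, 2, 2006.

B. Derrida, M.R. Evans, and E.R. Speer. Mean field theory of directed polymers with random complex weights. *Communications in Mathematical Physics*, 156, 1993.

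P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

E. Hopf. Statistik der geodätischen Linien in Mannigfaltigkeiten negativer Krümmung. *Ber. Verh. Sächs. Akad. Wiss. Leipzig*, 91, 1939.

S. Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907, 2022.

S. Junk and H. Lacoin. Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562, 2024.

H. Kim and D.A. Huse. Interfering directed paths and the sign phase transition. *Physical Review B*, 83:052405, 2011.

H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics*, 294, 2010.

N.D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters*, 17, 1966.

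V.L. Nguyen, B.Z. Spivak, and B.I. Shklovskii. Tunnel hopping in disordered systems. *Soviet Physics JETP*, 62, 1985.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

Y. Shapir and X.-R. Wang. *Europhysics Letters*, 4:1165, 1987.

A.L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*. Dekker, 1980.

V. Vargas. Strong localization and macroscopic atoms for directed polymers. *Probability Theory and Related Fields*, 138, 2007.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.
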